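# A Convexity Proof of the Formula for the Derivative of the Probability of Error in Multipopulation Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g(B)$ be the Bayes probability of error for $m$ nonsingular normal populations observed through a $k\times n$ matrix $B$ of rank $k$. Peters obtained a formula for the Gateaux differential of $g$, assuming that the transformed densities, weighted by their a priori probabilities, are distinct. We give a short, self-contained proof under the same hypothesis. The probability of correct classification is convex in the coefficients of the logarithms of the weighted densities, so monotone convergence applies and no dominating function has to be constructed. The proof yields Fréchet differentiability. We also treat non-distinct densities, and give a short proof that the minimum probability of error is Lipschitz in the a priori probabilities.

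## 1. Introduction

Consider $m$ normal populations in $R^n$ with a priori probabilities $\alpha_i$, means $\mu_i$ and positive definite covariance matrices $\Sigma_i$. A $k\times n$ matrix $B$ of rank $k$ carries the $i$th population to one with density

$$p_i(y,B)=(2\pi)^{-k/2}|S_i|^{-1/2}\exp\{-\tfrac12(y-B\mu_i)^TS_i^{-1}(y-B\mu_i)\},\qquad S_i=B\Sigma_iB^T .$$

The Bayes rule in $R^k$ errs with probability

$$g(B)=1-\int_{R^k}\max_i\alpha_ip_i(y,B)\,dy. \tag{1}$$

To minimize $g$ one wants its Gateaux differential

$$\delta g(B;C)=\lim_{s\to0}\frac{g(B+sC)-g(B)}{s},$$

where $C$ is a $k\times n$ matrix. A population with $\alpha_i=0$ can be deleted without affecting $g$ or the formula below, so we take all $\alpha_i>0$, except in Theorem 3.

Guseman and Walker [4], [5] found $\delta g$ for two equally likely populations. Peters [6] found it for any $m$ and any priors, provided the functions $\alpha_ip_i(y,B)$ are distinct; see also the sequel [7] and the later article [3]. The work in [6] lies in passing the limit under the integral sign. This is done with a mean value theorem for upper and lower derivates, a differentiation lemma built on it, a case analysis of ties at $B+sC$, and an integrable bound on the derivatives that is uniform in $s$. The construction of that bound is omitted there.

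In this note all four steps are replaced by one observation: the integrand in (1) is convex when the polynomials $\log\alpha_ip_i$, rather than $B$, are taken as the variables.

The tools are classical. Convexity in the natural parameters is a basic feature of exponential families [1]. Differentiating a convex integrand by monotone convergence is standard in stochastic optimization; see [2]. The last step of our Lemma is the usual argument that a convex function with partial derivatives is differentiable; see [8, Theorem 25.2]. What we add is their application to the maximum in (1).

## 2. The Derivative of the Probability of Error

Denote the Bayes regions by

$$R_i(B)=\{y\in R^k \mid \alpha_ip_i(y,B)>\alpha_jp_j(y,B)\text{ for all }j\ne i\}.$$

**Theorem 1** (Peters [6], for the Gateaux differential). *Suppose that $B$ has rank $k$ and that the functions $\alpha_ip_i(\cdot,B)$ are pairwise distinct. Then $g$ is Fréchet differentiable at $B$, and for every $k\times n$ matrix $C$,*

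$$\delta g(B;C)=-\sum_{i=1}^m\alpha_i\int_{R_i(B)}\delta p_i(y,B;C)\,dy=\sum_{i=1}^m\sum_{\ell\ne i}\alpha_\ell\int_{R_i(B)}\delta p_\ell(y,B;C)\,dy. \tag{2}$$

We first make the formula explicit. Put

$$q_i(y,B)=\log\alpha_ip_i(y,B),\qquad z_i=S_i^{-1}(y-B\mu_i),\qquad A_i=C\Sigma_iB^T .$$

Since $\delta S_i=A_i+A_i^T$, the rules $\delta\log|S|=\operatorname{tr}(S^{-1}\delta S)$ and $\delta(S^{-1})=-S^{-1}(\delta S)S^{-1}$ give

$$\delta p_i=p_i\,\delta q_i,\qquad \delta q_i=z_i^TC\mu_i+z_i^TA_iz_i-\operatorname{tr}(A_iS_i^{-1}). \tag{3}$$

This is the expression for $\delta p_i$ due to Guseman and Walker [5].

When $k=1$, (3) says that $\delta p_i=-\frac{d}{dy}\{p_i\,(C\mu_i+A_iz_i)\}$, and each $R_i(B)$ is a finite union of intervals. Thus (2) becomes the integral-free formula of [6],

$$-\delta g(B;C)=\sum_{i=1}^m\sum_{\ell\ne i}\alpha_\ell\,p_\ell(y,B)\left[C\mu_\ell+\frac{C\Sigma_\ell B^T}{B\Sigma_\ell B^T}(y-B\mu_\ell)\right]\Bigg|_{R_i(B)} .$$

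The bar denotes the total increment over these intervals, the value at $\pm\infty$ being zero.

We turn to the proof of the theorem. Let $V$ be the finite-dimensional vector space of $m$-tuples $q=(q_1,\dots,q_m)$ of real polynomials on $R^k$ of degree at most two. Let $U\subset V$ be the open convex set on which every $q_i$ has negative definite quadratic part. For $q\in U$ define

$$F(q,y)=\max_i e^{q_i(y)},\qquad \Phi(q)=\int_{R^k}F(q,y)\,dy .$$

The integral is finite because each $e^{q_i}$ is a multiple of a normal density.

**Lemma.** *The function $\Phi$ is convex. If the components of $q\in U$ are pairwise distinct, then $\Phi$ is Fréchet differentiable at $q$, with differential*

$$L(h)=\sum_{i=1}^m\int_{R_i}e^{q_i(y)}h_i(y)\,dy,\qquad R_i=\{y\mid q_i(y)>q_j(y)\text{ for all }j\neq i\}.$$

**Proof.** For fixed $y$, $F(q,y)$ is a maximum of exponentials of linear functions of $q$. Hence it is convex in $q$, and so is $\Phi$.

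Fix $h\in V$. The quotients

$$\frac{F(q+sh,y)-F(q,y)}{s} \tag{4}$$

are integrable for small $s>0$, since $U$ is open. By convexity they decrease as $s\downarrow0$. For $y\in R_i$ the $i$th term remains the largest when $s$ is small, so the limit is $e^{q_i(y)}h_i(y)$, an integrable function. The disjoint sets $R_i$ cover almost all of $R^k$, because a nonzero polynomial $q_i-q_j$ vanishes only on a null set. By monotone convergence,

$$\frac{\Phi(q+sh)-\Phi(q)}{s}\ \downarrow\ L(h)\qquad\text{as } s\downarrow0 .$$

The convex function $\psi(h)=\Phi(q+h)-\Phi(q)-L(h)$ is therefore nonnegative, and it is $o(\|h\|)$ along each ray from $0$. Write $h=\sum_{\nu=1}^N t_\nu e_\nu$ in a fixed basis of $V$. For small $h$, convexity gives

$$0\le\psi(h)\le\frac1N\sum_{\nu=1}^N\psi(Nt_\nu e_\nu)=o(\|h\|),$$

since only the $2N$ rays through $\pm e_\nu$ occur in the sum. ∎

**Proof of Theorem 1.** The map $B\mapsto q(B)=(q_1(\cdot,B),\dots,q_m(\cdot,B))$ is smooth from the open set of matrices of rank $k$ into $U$, and $g(B)=1-\Phi(q(B))$. By the Lemma and the chain rule, $g$ is differentiable at $B$ and $\delta g(B;C)=-L(\delta q)$. As $e^{q_i}\delta q_i=\alpha_i\,\delta p_i$, this is the first equality in (2).

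Under the density $p_\ell$, the vector $z_\ell$ has mean $0$ and covariance $S_\ell^{-1}$, so (3) gives $\int_{R^k}\delta p_\ell\,dy=0$. Hence $-\int_{R_\ell(B)}\delta p_\ell\,dy=\sum_{i\ne\ell}\int_{R_i(B)}\delta p_\ell\,dy$, which gives the second equality. ∎

## 3. Coinciding Transformed Densities

Theorem 1 is now proved, and this section covers the remaining results of [6]. That report considers the failure of differentiability for two populations. A general criterion, and differentiability at a local minimum, were given in [7]. We derive such a criterion from the same convexity.

Call indices $i\ne j$ *tied* at $B$ if $\alpha_ip_i(\cdot,B)\equiv\alpha_jp_j(\cdot,B)$ and this function equals $\max_\ell\alpha_\ell p_\ell(\cdot,B)$ on a set of positive measure.

**Theorem 2.** *Let $B$ have rank $k$ and let $C$ be a $k\times n$ matrix. Then $\delta g(B;C)$ exists if and only if every tied pair $i,j$ satisfies*

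$$C\mu_i=C\mu_j\quad\text{and}\quad A_i+A_i^T=A_j+A_j^T. \tag{5}$$

*If $g$ has a local minimum at $B$, then $\delta g(B;C)$ exists and is zero for every $C$.*

**Proof.** Put $q=q(B)$ and $h=\delta q$, and let $I(y)$ be the set of indices maximizing $q_i(y)$. The quotients (4) now decrease to $F(q,y)\max_{i\in I(y)}h_i(y)$, and monotone convergence applies as before.

A finite convex function on an open convex subset of a finite-dimensional space is locally Lipschitz [8, Theorem 10.4]. Hence $\Phi(q(B+sC))=\Phi(q+sh)+o(s)$. The right and left derivatives of $g(B+sC)$ at $s=0$ are thus

$$d_+=-\int_{R^k}F(q,y)\max_{i\in I(y)}h_i(y)\,dy,\qquad d_-=-\int_{R^k}F(q,y)\min_{i\in I(y)}h_i(y)\,dy .$$

In particular $d_+\le d_-$. For almost every $y$, any two members of $I(y)$ are tied. Polynomials that agree on a set of positive measure are identical, so $d_+=d_-$ exactly when $h_i\equiv h_j$ for every tied pair.

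For a tied pair, $S_i=S_j$ and $z_i=z_j$. Comparing linear and quadratic terms in (3) shows that $h_i\equiv h_j$ is equivalent to (5). The trace terms impose no further condition, since they depend only on the symmetric parts of $A_i$ and $A_j$.

At a local minimum $d_-\le0\le d_+$, so both derivatives vanish. ∎

For two equally likely populations with the same transformed density, it is asserted in [6, §3] that $\delta g(B;C)$ fails to exist when $C\mu_1\neq C\mu_2$ or $A_1\ne A_2$. Theorem 2 confirms this for $k=1$. For $k>1$ the symmetrization in (5) is needed. For example, with $2\times2$ blocks and a nonzero skew-symmetric $J$, take

$$\mu_1=\mu_2=0,\quad \Sigma_1=\begin{pmatrix}I&0\\0&I\end{pmatrix},\quad\Sigma_2=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix},\quad B=(I\ \ 0),\quad C=(0\ \ J).$$

Then $A_1\ne A_2$. Yet both covariances transformed by $B+sC$ equal $I+s^2JJ^T$, so $g(B+sC)\equiv\frac12$.

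Ties can be removed by perturbing the priors. The cost of doing so was bounded in [6], with constant $1$ in place of the $\frac12$ below. Write $g(B,\alpha)$ for (1), and let $\|\alpha-\beta\|=\sum_i|\alpha_i-\beta_i|$.

**Theorem 3.** *For any probability vectors $\alpha$ and $\beta$, with $B$ ranging over the $k\times n$ matrices of rank $k$,*

$$\Big|\inf_Bg(B,\alpha)-\inf_Bg(B,\beta)\Big|\le\tfrac12\|\alpha-\beta\| .$$

**Proof.** At every point,

$$\max_i\alpha_ip_i\le\max_i\beta_ip_i+\sum_i(\alpha_i-\beta_i)^+p_i .$$

Integration gives $g(B,\beta)\le g(B,\alpha)+\sum_i(\alpha_i-\beta_i)^+$, and the last sum equals $\frac12\|\alpha-\beta\|$. Take infima over $B$, then interchange $\alpha$ and $\beta$. ∎

## 4. Concluding Remarks

The argument of [6] can be shortened by using the Lipschitz property of a minimum in place of derivates. It then still needs a Gaussian estimate that is uniform in $s$. The proof above needs no such estimate, because each difference quotient in (4) bounds those with smaller $s$. The nonlinear dependence on $B$ enters only through the finite-dimensional chain rule.

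Our comparison of proofs is with the text of [6]. The descriptions of [3] and [7] rest on their abstracts, and those of [4] and [5] on the account in [6].

## REFERENCES

1. O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

2. D. P. Bertsekas, Stochastic optimization problems with nondifferentiable cost functionals, *J. Optim. Theory Appl.* 12 (1973), 218–231.

3. L. F. Guseman, Jr., B. C. Peters, Jr. and H. F. Walker, On minimizing the probability of misclassification for linear feature selection, *Ann. Statist.* 3 (1975), 661–668.

4. L. F. Guseman, Jr. and H. F. Walker, On Minimizing the Probability of Misclassification for Linear Feature Selection, JSC Internal Technical Note JSC-08412, August 1973.

5. L. F. Guseman, Jr. and H. F. Walker, The Differentiability of the Probability of Misclassification as a Function of a Linear Feature Selection Matrix, Report #28, Department of Mathematics, University of Houston, August 1973.

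6. B. C. Peters, On Differentiating the Probability of Error in the Multipopulation Feature Selection Problem, Report #30 (NASA-CR-134217), Department of Mathematics, University of Houston, February 1974.

7. B. C. Peters, On Differentiating the Probability of Error in the Multipopulation Feature Selection Problem, II, Report #31, Department of Mathematics, University of Houston, March 1974.

8. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
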